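\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{indentfirst}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\minC}{\underline{C}_{\,\ell;Z}}
\newcommand{\maxC}{\overline{C}_{\ell;Z}}
\newcommand{\mumin}{\mu_{\min;\ell}}
\newcommand{\mumax}{\mu_{\max;\ell}}
\newcommand{\bphi}{\bm{\phi}}
\newcommand{\phihat}{\widehat{\bm{\phi}}}
\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\bdelta}{\bm{\delta}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{condition}[theorem]{Condition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of Change Point Consistency for Functional Autoregressive Processes on the Sphere}
\author{Claude}
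\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

Global temperature records, like many data sets in geophysics, are sequences of maps on the sphere. Over a long observation period their dynamics may switch from one regime to another, and one would like to know how many switches occurred and when.

A standard approach is to fit a model on each interval of a candidate partition and to charge a fixed price per interval. For changes in the mean, this method was analyzed in \cite{Yao,LM,WYR}. Versions with LASSO fits were studied for regression in \cite{LB,RWWWY} and for vector autoregressions in \cite{WYRW}. There are also general theorems that deduce consistency from estimates on the interval losses \cite{ZEF,QWZ}; those estimates must then be verified for the model at hand.

On the sphere, temporal dependence can be described by the spherical functional autoregressions, or SPHAR($p$) processes, of \cite{CM}, for which regularized estimators are developed in \cite{CDV,DV}. Spoto, Caponera and Brutti \cite{SCB} introduced a piecewise stationary version of the model. Their main result, Theorem 3.4, asserts that penalized partitioning with LASSO fits recovers the number of change points and localizes each of them. Their argument, the only one we know for this result, follows the scheme of \cite{WYRW,RWWWY}. It passes through restricted eigenvalues, oracle inequalities and prediction bounds. It then treats four cases, according to the number of changes in an estimated interval, and ends with a separate counting step.

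The aim of this paper is to give a simpler proof. We establish one lower bound for the residual sum of squares on a stationary interval, valid for all interval lengths and all coefficient vectors. Its curvature term is a \emph{truncated} squared distance, which is what allows short intervals to be included. This one inequality controls the overfitting, the shrinkage bias of the LASSO and the cost of missing a change. A single comparison with the true partition then gives both the number of changes and their locations. Sparsity, restricted eigenvalues, covering arguments, parameter estimation bounds and the four cases are not needed. The only external result we use is a tail bound for weighted chi-squared variables \cite{LaM}.

The statement printed in \cite{SCB} needs two corrections, and we prove that it is false if either is omitted. First, the jump size must carry the weights $\alpha_\ell$, as it does in the proofs of \cite{SCB} but not in Condition 3.3 there. Second, the price per interval must be at least of order $\log n$, where $n$ is the sample size. This is implied by the tuning of \cite{SCB} when $n$ is not too large (Remark \ref{rem:compare}). With these corrections we prove the whole theorem, for the same estimator and with explicit absolute constants. Our localization bound is smaller by a factor of the order of the number of changes.

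Several ingredients are borrowed. Comparing two partitions through their common refinement is classical \cite{Yao,LM}, and it is used in the counting step of \cite{SCB}; see also \cite{LB} for a global comparison with LASSO fits. Controlling sample covariances by spectral bounds and polarization follows \cite{BM}. Bounding the loss on short intervals by the innovations alone appears in \cite{SCB}. Our contribution is the truncated inequality, together with the observation that it makes the counting step sufficient for the entire theorem.

Section \ref{sec:model} describes the model and the assumptions. Section \ref{sec:main} defines the estimator, states the main result and derives it from three propositions, which are stated in Section \ref{sec:theory}. Section \ref{sec:counter} gives the counterexamples, and Section \ref{sec:concl} concludes. Two auxiliary lemmas are in Appendix \ref{app:aux}, and the remaining proofs are in Appendix \ref{app:proofs}.

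\section{Model Specification and Assumptions}\label{sec:model}

\subsection{Model Components}

Let $T_0,\dots,T_K$ be independent, centered, isotropic and stationary SPHAR($p$) processes on $\mathbb{S}^2\times\mathbb{Z}$, driven by spherical white noises $Z_0,\dots,Z_K$ \cite{CM}. Denote by $a^{(k)}_{\ell,m}(t)$ and $a^{(k)}_{\ell,m;Z}(t)$ the coefficients of $T_k(\cdot,t)$ and $Z_k(\cdot,t)$ in the basis of real spherical harmonics. Here $\ell\ge0$, and $m$ takes the $d_\ell=2\ell+1$ values $-\ell,\dots,\ell$. In these coordinates the model reads
\begin{equation}\label{eq:ar}
a^{(k)}_{\ell,m}(t)=\sum_{j=1}^p\phi^{(k)}_{\ell;j}\,a^{(k)}_{\ell,m}(t-j)+a^{(k)}_{\ell,m;Z}(t),\qquad t\in\mathbb{Z}.
\end{equation}
We write $\bphi^{(k)}_\ell=(\phi^{(k)}_{\ell;1},\dots,\phi^{(k)}_{\ell;p})'$, and $q^{(k)}_\ell$ for the number of its nonzero entries. The variance of $a^{(k)}_{\ell,m;Z}(t)$ is $C^{(k)}_{\ell;Z}$, with maximum $\maxC$ and minimum $\minC$ over $k$.

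\subsection{The Change Point Model}

All intervals consist of integers, and $|I|$ is the cardinality of $I$. Change points $1=\eta_0<\eta_1<\dots<\eta_K<\eta_{K+1}=n+1$ divide $[1,n]$ into the segments $I_k=[\eta_k,\eta_{k+1})$, with minimal length $\Delta=\min_k|I_k|>p\ge1$. We observe
$$
a_{\ell,m}(t)=a^{(k)}_{\ell,m}(t),\qquad t\in I_k,\quad 0\le\ell<L,\quad |m|\le\ell .
$$
Unless otherwise indicated, sums over $\ell$ and $m$ run over these ranges.

\subsection{Assumptions}

The following conditions are imposed for all $k$ and $\ell$.

\begin{condition}[Gaussianity]\label{c:gauss}
The noises are Gaussian and $C^{(k)}_{\ell;Z}>0$. Thus the $a^{(k)}_{\ell,m;Z}(t)$ are independent $N(0,C^{(k)}_{\ell;Z})$ variables.
\end{condition}

\begin{condition}[Causality]\label{c:causal}
The polynomial $Q^{(k)}_\ell(z)=1-\sum_{j=1}^p\phi^{(k)}_{\ell;j}z^j$ has no zero with $|z|\le1$.
\end{condition}

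\begin{condition}[Boundedness]\label{c:bound}
$\|\bphi^{(k)}_\ell\|_2^2\le C_\Phi$.
\end{condition}

These are Conditions 2.4, 2.5 and 2.7 of \cite{SCB}. We do not need their smoothness Condition 2.6, namely $\sum_{\ell\ge0}d_\ell|\phi^{(k)}_{\ell;j}|<\infty$. Nor do we use their Condition 2.1, which is not listed among the hypotheses of their theorem. (It asks for square summability of the ratios $\maxC/\minC\ge1$, and so cannot hold.)

\subsection{Spectral Densities and Stability Measures}

Let $\mumin$ and $\mumax$ be the minimum and maximum of $|Q^{(k)}_\ell(z)|^2$ over $|z|=1$ and $0\le k\le K$. Put
$$
\alpha_\ell=\frac{\minC}{2\mumax},\qquad \rho_\ell=\frac{\mumax}{\mumin},\qquad
V_\ell=2^{10}p^2d_\ell\rho_\ell^2\,\maxC,\qquad V=\sum_\ell V_\ell .
$$
The process \eqref{eq:ar} has spectral density $f(\nu)=C^{(k)}_{\ell;Z}/(2\pi|Q^{(k)}_\ell(e^{-i\nu})|^2)$, and a finite sum $\sum_tw_ta^{(k)}_{\ell,m}(t)$ has variance $\int_{-\pi}^\pi|\sum_tw_te^{it\nu}|^2f(\nu)\,d\nu$. By Parseval's identity, the covariance matrix $\Sigma$ of any block of consecutive values therefore satisfies
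\begin{equation}\label{eq:spec}
\frac{C^{(k)}_{\ell;Z}}{\mumax}\,\mathrm{Id}\preceq\Sigma\preceq\frac{C^{(k)}_{\ell;Z}}{\mumin}\,\mathrm{Id}.
\end{equation}
On the unit circle, $|Q^{(k)}_\ell|^2$ has mean $1+\|\bphi^{(k)}_\ell\|_2^2$ and is at most $(1+\sqrt{pC_\Phi})^2$. Hence
\begin{equation}\label{eq:mu}
\|\bphi^{(k)}_\ell\|_2^2\le\mumax\le4p\max\{C_\Phi,1\}.
\end{equation}

\section{Estimation and Main Result}\label{sec:main}

This section recalls the estimator of \cite{SCB} and establishes its consistency. For $I=[s,e]$ and $\bbeta\in\mathbb{R}^p$, let $N_I=\max\{|I|-p,0\}$ and
$$
\cL_\ell(I,\bbeta)=\sum_{t=s+p}^e\sum_m\Big(a_{\ell,m}(t)-\sum_{j=1}^p\beta_j\,a_{\ell,m}(t-j)\Big)^2,
$$
where an empty sum is zero.

\begin{definition}[Penalized estimator]\label{def:est}
Given $\lambda_0,\dots,\lambda_{L-1}\ge0$ and $\gamma>0$, choose
$$
\phihat_{\ell,I}\in\operatorname*{argmin}_{\bbeta\in\mathbb{R}^p}\Big\{\cL_\ell(I,\bbeta)+\lambda_\ell\sqrt{N_Id_\ell}\,\|\bbeta\|_1\Big\}
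$$
and set $\cL(I)=\sum_\ell\cL_\ell(I,\phihat_{\ell,I})$. Let $\widehat\cP$ be any minimizer of
$$
G(\cP)=\sum_{I\in\cP}\cL(I)+\gamma|\cP|
$$
among the partitions $\cP$ of $[1,n]$ into intervals. The change points of a partition are the left endpoints of its intervals, other than $1$. Those of $\widehat\cP$ are denoted by $\hat\eta_1<\dots<\hat\eta_{\hat K}$.
\end{definition}

As in \cite{SCB}, define
$$
C_L=\max\{48,32p\}\max\{C_\Phi,1\}\max_{0\le k\le K}\sum_\ell\max\{q^{(k)}_\ell,1\}\frac{\lambda_\ell^2}{\alpha_\ell}.
$$
In proving the theorem we use only that
\begin{equation}\label{eq:CL}
C_L\ge32p\max\{C_\Phi,1\}\sum_\ell\lambda_\ell^2/\alpha_\ell .
\end{equation}

\begin{condition}[Signal-to-noise ratio]\label{c:snr}
If $K\ge1$, the minimal jump size
\begin{equation}\label{eq:kappa}
\kappa_L=\min_{1\le k\le K}\sum_\ell d_\ell\,\alpha_\ell\,\|\bphi^{(k)}_\ell-\bphi^{(k-1)}_\ell\|_2^2
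\end{equation}
satisfies $\Delta\kappa_L\ge C_\epsilon(K\gamma+(2K+1)C_L)$, where $C_\epsilon=12$.
\end{condition}

\begin{theorem}\label{th:main}
Assume Conditions \ref{c:gauss}, \ref{c:causal}, \ref{c:bound} and \ref{c:snr}, and let $\gamma\ge(10K+4)C_L$.

\smallskip\noindent
(i) With probability at least $1-9n^2p^2L\exp\{-\gamma/((10K+4)V)\}$, we have $\hat K=K$ and
$$
|\hat\eta_k-\eta_k|\le\frac{2\gamma}{\kappa_L}\le C_\epsilon\,\frac{K\gamma+(2K+1)C_L}{\kappa_L},\qquad k=1,\dots,K.
$$
(ii) Let $\mathcal{F}_\ell=c_0a_0\maxC(1+1/\mumin)$, with constants such that $c_0a_0\ge1$. If
\begin{equation}\label{eq:lambda}
\lambda_\ell\ge4\mathcal{F}_\ell\sqrt{\log(pL)}\,\sqrt{\frac{32p^2\sum_{\ell'<L}d_{\ell'}\alpha_{\ell'}}{\alpha_\ell}},\qquad \ell=0,\dots,L-1,
\end{equation}
and
\begin{equation}\label{eq:logn}
\gamma\ge4(10K+4)V\log n,
\end{equation}
then the probability in (i) is at least $1-9e^{-2\log(pL)}$.
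\end{theorem}

\begin{proof}
(i) Put $D=\gamma/(10K+4)\ge C_L$ and $u=D/V$. We may assume $u\ge1$, since otherwise the claimed probability is negative. We work on the event $\cE_u$ of Proposition \ref{p:lower}, which has the required probability.

Apply Proposition \ref{p:partition} to $\widehat\cP$ and Proposition \ref{p:lasso} to each true segment. Since $G(\widehat\cP)\le G(\{I_0,\dots,I_K\})$, we obtain
\begin{equation}\label{eq:master}
\frac{\kappa_L}{4}\,r+(\hat K-K)(\gamma-D)\le(2K+1)D+(K+1)\Big(D+\frac{C_L}{32}\Big)<(4K+3)D .
\end{equation}
Here $r=\min\{\Delta,\max_k\min_j|\eta_k-\hat\eta_j|\}$, and the first term is absent if $K=0$. As $\gamma-D=(10K+3)D$, this forces $\hat K\le K$, which settles the case $K=0$.

For $K\ge1$ the right side of \eqref{eq:master} is at most $\gamma/2$. Using $\hat K\ge0$ and Condition \ref{c:snr}, we get $r<(4K+2)\gamma/\kappa_L\le\Delta/2$. So every $\eta_k$ has an estimated change point within distance $r<\Delta/2$. These $K$ points are distinct and increase with $k$. Thus $\hat K=K$ and $|\hat\eta_k-\eta_k|\le r$. With $\hat K=K$, inequality \eqref{eq:master} gives $r<2\gamma/\kappa_L$.

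(ii) Lemma \ref{l:tuning} gives $u\ge8\log(pL)$, and \eqref{eq:logn} gives $u\ge4\log n$. Averaging, $u\ge4\log(pL)+2\log n$, so $9n^2p^2Le^{-u}\le9(pL)^{-2}$.
\end{proof}

\begin{remark}\label{rem:compare}
Theorem \ref{th:main} contains Theorem 3.4 of \cite{SCB}, with $C_\epsilon=12$, $c_1=9$ and $c_2=2$, subject to the two corrections. Formula \eqref{eq:kappa} is the definition of $\kappa_L$ given there at the end of the proof of Proposition 4.2, Case 1. The only added hypothesis is \eqref{eq:logn}. It follows from \eqref{eq:lambda} and $\gamma\ge(10K+4)C_L$ in each of these situations:
\begin{itemize}
\item[(a)] $n\le(pL)^{2(c_0a_0)^2}$;
\item[(b)] $n$ is arbitrary, and $\log(pL)$ is replaced by $\log(npL)$ in \eqref{eq:lambda}, in analogy with the tuning of \cite{WYRW,RWWWY};
\item[(c)] the processes $T_k$ are fixed and satisfy the smoothness condition, and $n\le(pL)^{cL}$, where $c>0$ depends only on these processes.
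\end{itemize}
Items (a) and (b) come from Lemma \ref{l:tuning}. In (c) we have $\rho_\ell\to1$ and $\sum_{\ell\ge0}d_\ell\maxC<\infty$, so $V$ is bounded in $L$. On the other hand $\mathcal{F}_\ell\ge2\alpha_\ell$, so \eqref{eq:CL} and \eqref{eq:lambda} give $C_L\ge2^{16}\alpha_0L\log(pL)$.
\end{remark}

\section{Theoretical Results}\label{sec:theory}

We now state the three propositions used above. Each compares a loss with the sum of squared innovations. For $J\subseteq[1,n]$, let
$$
S_\ell(J)=\sum_{k=0}^K\sum_{t\in J\cap I_k}\sum_m a^{(k)}_{\ell,m;Z}(t)^2,\qquad S(J)=\sum_\ell S_\ell(J).
$$
These sums include the first $p$ times of $J$, which makes them additive over partitions. We also need the truncated squared distance
$$
\psi_\ell(\bdelta)=d_\ell\,\alpha_\ell\min\{\|\bdelta\|_2^2,\ \mumax\},\qquad\bdelta\in\mathbb{R}^p .
$$
The truncation level is low enough that $\psi_\ell\le d_\ell\minC/2$. By \eqref{eq:mu}, it is high enough not to affect the true coefficient vectors.

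\subsection{On the Prediction Error}

The first proposition is the only probabilistic step.

\begin{proposition}[Truncated curvature]\label{p:lower}
Assume Conditions \ref{c:gauss} and \ref{c:causal}, and let $u\ge1$. There is an event $\cE_u$, of probability at least $1-9n^2p^2Le^{-u}$, on which
\begin{equation}\label{eq:key}
\cL_\ell(J,\bbeta)\ge S_\ell(J)+|J|\,\psi_\ell(\bbeta-\bphi^{(k)}_\ell)-V_\ell u
\end{equation}
for all $k$, all intervals $J\subseteq I_k$, all $\ell<L$ and all $\bbeta\in\mathbb{R}^p$.
\end{proposition}

This lower bound also yields an upper bound for the loss of the LASSO.

\begin{proposition}[Loss on a true segment]\label{p:lasso}
On $\cE_u$,
$$
\cL(I_k)\le S(I_k)+Vu+C_L/32,\qquad k=0,\dots,K.
$$
\end{proposition}

\subsection{On the Optimal Partition}

The next bound applies to every partition, and in particular to the optimal one. If $\cP$ has change points $i_1,\dots,i_{K_\cP}$, put
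$$
r(\cP)=\min\Big\{\Delta,\ \max_{1\le k\le K}\ \min_{1\le j\le K_\cP}|\eta_k-i_j|\Big\},
$$
with $r(\cP)=\Delta$ when $K_\cP=0$.

\begin{proposition}[Cost of a partition]\label{p:partition}
On $\cE_u$, every partition $\cP$ satisfies
$$
G(\cP)\ge S([1,n])+(K_\cP+1)\gamma-(K+K_\cP+1)Vu+\frac{\kappa_L}{4}\,r(\cP),
$$
the last term being absent if $K=0$.
\end{proposition}

\section{Counterexamples}\label{sec:counter}

We show that neither correction can be dropped. Fix $L\ge2$ and arbitrary positive constants $a_0,c_0,C_\epsilon$. For $n\ge4$, take
$$
p=K=C_\Phi=1,\quad \eta_1=\lfloor n/2\rfloor+1,\quad C^{(k)}_{\ell;Z}=(\ell+1)^{-3},\quad \phi^{(1)}_{0;1}=\phi^{(0)}_{L;1}=\tfrac12,
$$
and let all other autoregressive coefficients vanish. The unobserved coefficient $\phi^{(0)}_{L;1}$ serves only to make $T_0$ of order exactly one. Conditions \ref{c:gauss}--\ref{c:bound} and the smoothness condition hold. Define $\lambda_\ell$ by equality in \eqref{eq:lambda}, so that $C_L>0$ does not depend on $n$. Write $\kappa_L^\circ$ for \eqref{eq:kappa} without the weights $\alpha_\ell$, as printed in Condition 3.3 of \cite{SCB}.

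\begin{proposition}\label{p:counter}
(i) Let $n\to\infty$ with $14C_L\le\gamma\le\frac14\log n$. The signal-to-noise condition eventually holds with both $\kappa_L$ and $\kappa_L^\circ$, but $P(\hat K=K)\to0$.

(ii) Fix $n$ and $\varepsilon>0$. After multiplying the field by a suitable constant, one can choose $\gamma\ge14C_L$ so that \eqref{eq:logn} holds, the signal-to-noise condition holds with $\kappa_L^\circ$, and $P(\hat K=K)<\varepsilon$.
\end{proposition}

For any $c_1,c_2>0$ we can take $L$ so large that $1-c_1e^{-c_2\log(pL)}>1/2$. Each part therefore contradicts the printed statement, even when the other correction has been made.

\section{Conclusions}\label{sec:concl}

The consistency of the estimator of \cite{SCB} follows from inequality \eqref{eq:key} and the comparison \eqref{eq:master}. Since the true partition is the only competitor, the proof is unchanged if the minimization is restricted to any family of partitions containing it, for example by imposing a minimal length. Part (i) of Theorem \ref{th:main} needs no lower bound on $\lambda_\ell$, so it also covers ordinary least squares fits.

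The argument has two limitations. It can ignore sparsity because $C_L$ is already polynomial in $p$, and it does not recover the sparse high-dimensional rates of \cite{WYRW,RWWWY}. Also, Proposition \ref{p:counter} shows that the order $\log n$ in \eqref{eq:logn} is necessary, but we do not claim that the factor $4(10K+4)V$ is optimal.

\appendix

\section{Auxiliary Results}\label{app:aux}

\subsection{Deviation Bounds}

We use Lemma 1 of \cite{LaM}. If $g_1,\dots,g_M$ are independent standard normal variables, $w_i\ge0$ and $\xi=\sum_iw_i(g_i^2-1)$, then for $u>0$
\begin{equation}\label{eq:LaM}
P\big(\xi>2\|w\|_2\sqrt u+2\|w\|_\infty u\big)\le e^{-u},\qquad P\big(\xi<-2\|w\|_2\sqrt u\big)\le e^{-u}.
\end{equation}

\begin{lemma}\label{l:dev}
Let $U,W\in\mathbb{R}^M$ be centered and jointly Gaussian, each with covariance matrix $\preceq\mathrm{Id}$. For $u>0$,
\begin{gather*}
P\big(\|U\|_2^2>2M+3u\big)\le e^{-u},\\
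P\big(|U'W-\mathbb{E}[U'W]|>4\sqrt{Mu}+4u\big)\le4e^{-u}.
\end{gather*}
\end{lemma}

\begin{proof}
Diagonalizing the covariance shows that $\|U\|_2^2$ is distributed as $\sum_iw_ig_i^2$ with $0\le w_i\le1$. The first bound follows from \eqref{eq:LaM} and $2\sqrt{Mu}\le M+u$. The vectors $U_\pm=(U\pm W)/2$ also have covariance $\preceq\mathrm{Id}$. By \eqref{eq:LaM}, each $\|U_\pm\|_2^2$ is within $2\sqrt{Mu}+2u$ of its mean, except with probability at most $2e^{-u}$. Finally, $U'W=\|U_+\|_2^2-\|U_-\|_2^2$.
\end{proof}

\subsection{Size of the Tuning Parameters}

\begin{lemma}\label{l:tuning}
Under \eqref{eq:lambda}, $C_L\ge8(c_0a_0)^2V\log(pL)$. The same holds with $\log(npL)$ in place of $\log(pL)$ in both hypothesis and conclusion.
\end{lemma}

\begin{proof}
Keeping only the term $\ell'=\ell$ in \eqref{eq:lambda} gives $\lambda_\ell^2\ge2^9p^2d_\ell\mathcal{F}_\ell^2\log(pL)$. Since $\mathcal{F}_\ell\ge c_0a_0\maxC/\mumin$ and $1/\alpha_\ell\ge2\mumax/\maxC$, we get
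$$
\mumax\lambda_\ell^2/\alpha_\ell\ge(c_0a_0)^2V_\ell\log(pL).
$$
By \eqref{eq:mu} and \eqref{eq:CL}, $C_L\ge8\sum_\ell\mumax\lambda_\ell^2/\alpha_\ell$, and the claim follows. The argument of the logarithm plays no role.
\end{proof}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Proposition \ref{p:lower}: Truncated Curvature}

Fix $\ell$ and $J=[s,e]\subseteq I_k$. Write $\sigma^2=C^{(k)}_{\ell;Z}$, $d=d_\ell$, $\rho=\rho_\ell$ and $M=N_Jd$. If $M>0$, stack the equations \eqref{eq:ar} over $s+p\le t\le e$ and $|m|\le\ell$. Let $E\in\mathbb{R}^M$ be the vector of innovations and $X$ the $M\times p$ matrix of lagged values, so that
$$
\cL_\ell(J,\bbeta)=\|E-X\bdelta\|_2^2,\qquad\bdelta=\bbeta-\bphi^{(k)}_\ell .
$$
By \eqref{eq:spec} and independence over $m$, each column of $X$ has covariance $\preceq(\sigma^2/\mumin)\mathrm{Id}$. Moreover $\mathbb{E}[X'X]\succeq b\,\mathrm{Id}$, where $b=M\sigma^2/\mumax$. Causality gives $\mathbb{E}[X'E]=0$.

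Put $h=4\sqrt{Mu}+4u$. Let $\cE_u$ be the event that, for every such $J$ and $\ell$,
\begin{equation}\label{eq:ev1}
S_\ell(J)\le\sigma^2(2|J|d+3u)
\end{equation}
and, if $M>0$,
\begin{equation}\label{eq:ev2}
\max_{i,j}\big|(X'X-\mathbb{E}[X'X])_{ij}\big|\le\frac{\sigma^2h}{\mumin},\qquad
\|X'E\|_\infty\le\frac{\sigma^2h}{\sqrt{\mumin}} .
\end{equation}
By Lemma \ref{l:dev}, these bounds fail for a given pair $(J,\ell)$ with probability at most $(1+4p^2+4p)e^{-u}\le9p^2e^{-u}$. There are at most $n^2L$ pairs, so $\cE_u$ has the stated probability.

We now work on $\cE_u$. From \eqref{eq:ev1} and $\psi_\ell\le d\sigma^2/2$, every interval $H\subseteq I_k$ satisfies
\begin{equation}\label{eq:head}
S_\ell(H)+|H|\psi_\ell(\bdelta)\le\sigma^2\big(\tfrac52|H|d+3u\big).
\end{equation}
If $|J|\le401p^2\rho^2u$, take $H=J$. The right side is at most $1006p^2\rho^2d\sigma^2u\le V_\ell u$, and \eqref{eq:key} holds because $\cL_\ell\ge0$.

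Otherwise $M\ge|J|-p\ge400p^2\rho^2u$, and so $h\le5\sqrt{Mu}$. Then \eqref{eq:ev2} gives
$$
\|X'X-\mathbb{E}[X'X]\|_{\mathrm{op}}\le5p\rho\sqrt{u/M}\;b\le b/4,\qquad
\|X'E\|_2^2\le25p\rho\sigma^2u\,b .
$$
Using $2|\bdelta'X'E|\le\frac b4\|\bdelta\|_2^2+\frac4b\|X'E\|_2^2$ and then $b\ge2N_Jd\alpha_\ell$, we find
\begin{align*}
\|E-X\bdelta\|_2^2&\ge\|E\|_2^2+\tfrac{b}{2}\|\bdelta\|_2^2-100p\rho\sigma^2u\\
&\ge S_\ell([s+p,e])+N_J\psi_\ell(\bdelta)-100p\rho\sigma^2u .
\end{align*}
Combining this with \eqref{eq:head} for $H=[s,s+p)$ yields \eqref{eq:key}, since the total error is $\sigma^2(100p\rho u+\frac52pd+3u)\le V_\ell u$. \qed

\subsection{Proof of Proposition \ref{p:lasso}: Loss on a True Segment}

Fix $\ell$ and write $I=I_k$, $\bphi=\bphi^{(k)}_\ell$, $\phihat=\phihat_{\ell,I}$ and $\bdelta=\phihat-\bphi$. By \eqref{eq:mu},
$$
\|\bphi\|_1-\|\phihat\|_1\le\min\{\|\bdelta\|_1,\|\bphi\|_1\}\le\sqrt{p\,\psi_\ell(\bdelta)/(d_\ell\alpha_\ell)} .
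$$
Let $R=\cL_\ell(I,\phihat)-S_\ell(I)$. Since $\cL_\ell(I,\bphi)\le S_\ell(I)$ and $N_I\le|I|$, the minimality of $\phihat$ gives
$$
R\le\lambda_\ell\sqrt{\frac{p\,|I|\,\psi_\ell(\bdelta)}{\alpha_\ell}}
\le\frac{p\lambda_\ell^2}{2\alpha_\ell}+\frac{|I|\,\psi_\ell(\bdelta)}{2}
\le\frac{p\lambda_\ell^2}{2\alpha_\ell}+\frac{R+V_\ell u}{2},
$$
where the last step is \eqref{eq:key}. Hence $R\le p\lambda_\ell^2/\alpha_\ell+V_\ell u$. Sum over $\ell$ and use \eqref{eq:CL}. \qed

\subsection{Proof of Proposition \ref{p:partition}: Cost of a Partition}

Cut the intervals of $\cP$ at the true change points. This produces at most $K+K_\cP+1$ nonempty pieces $J=I\cap I_k$, with $I\in\cP$. Cutting only deletes squared residuals, so $\cL_\ell(I,\bbeta)\ge\sum_{J\subseteq I}\cL_\ell(J,\bbeta)$ for every $\bbeta$. Applying \eqref{eq:key} to each piece with $\bbeta=\phihat_{\ell,I}$ gives
$$
\sum_{I\in\cP}\cL(I)\ge S([1,n])-(K+K_\cP+1)Vu+\sum_{J=I\cap I_k}|J|\sum_\ell\psi_\ell(\phihat_{\ell,I}-\bphi^{(k)}_\ell).
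$$
It remains to bound the last sum, whose terms are nonnegative, from below by $\kappa_Lr(\cP)/4$. We may assume $K\ge1$ and $r(\cP)>0$.

Choose $k$ attaining the maximum in the definition of $r(\cP)$, or any $k\in\{1,\dots,K\}$ if $K_\cP=0$. The piece ending at $\eta_k-1$ and the piece starting at $\eta_k$ lie in the same $I\in\cP$, and each has at least $r(\cP)$ points. Let $\theta_\ell=\frac12\|\bphi^{(k)}_\ell-\bphi^{(k-1)}_\ell\|_2$. The vector $\phihat_{\ell,I}$ is at distance at least $\theta_\ell$ from one of $\bphi^{(k-1)}_\ell$ and $\bphi^{(k)}_\ell$. Also $\theta_\ell^2\le\mumax$ by \eqref{eq:mu}. Therefore
$$
\psi_\ell(\phihat_{\ell,I}-\bphi^{(k-1)}_\ell)+\psi_\ell(\phihat_{\ell,I}-\bphi^{(k)}_\ell)\ge d_\ell\alpha_\ell\theta_\ell^2 .
$$
Summing over $\ell$, these two pieces alone contribute at least $\kappa_Lr(\cP)/4$. \qed

\subsection{Proof of Proposition \ref{p:counter}: Counterexamples}

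(i) Both jump sizes are positive constants, $\Delta=\lfloor n/2\rfloor$ and $\gamma=O(\log n)$. So the signal-to-noise condition holds for large $n$. Take $u=3\log n$, so that $P(\cE_u)\to1$. On $\cE_u$, Proposition \ref{p:partition} shows that every partition with exactly one change point has
$$
G(\cP)\ge S([1,n])+2\gamma-3Vu .
$$

Let $B=\{t:2\le t<\eta_1,\ a_{0,0}(t)^2\ge2\gamma\}$, and let $\cP'$ have change points $B\cup\{\eta_1\}$. On $I_0$ the observed coefficients equal the innovations. For an interval $J\subseteq I_0$, comparing the LASSO solution with $\bbeta=0$ therefore gives $\cL(J)\le S(J)-S(\{\min J\})$. Together with Proposition \ref{p:lasso} for $I_1$, this yields
$$
G(\cP')\le S([1,n])-2\gamma|B|+Vu+C_L+\gamma(|B|+2).
$$
Hence $\hat K\ne1$ on $\cE_u$ as soon as $\gamma|B|>4Vu+C_L$.

The variable $|B|$ is binomial with $\lfloor n/2\rfloor-1$ trials. Its success probability is at least $P(g^2\ge\frac12\log n)=n^{-1/4+o(1)}$, where $g$ is standard normal. By Chebyshev's inequality, $P(|B|\ge\sqrt n)\to1$. Since $\gamma\ge14C_L>0$ and $4Vu+C_L=O(\log n)$, the claim follows.

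(ii) The finite random variable $\cL([1,n])$ does not depend on $\gamma$, and $\hat K=0$ whenever $\gamma>\cL([1,n])$. Choose $\gamma\ge14C_L$ so large that \eqref{eq:logn} holds and this event has probability greater than $1-\varepsilon$.

Now multiply the field by $\sqrt\tau$ and $\gamma$ by $\tau$, where $\tau>0$. The quantities $\alpha_\ell$, $\mathcal{F}_\ell$, $\lambda_\ell$, $V$, $C_L$ and both objective functions in Definition \ref{def:est} are multiplied by $\tau$. So the estimator is unchanged, and the tuning conditions still hold. The product $\Delta\kappa_L^\circ$ is also unchanged, while $C_\epsilon(\gamma+3C_L)$ is multiplied by $\tau$. For small $\tau$ the signal-to-noise condition therefore holds with $\kappa_L^\circ$, although $P(\hat K=K)<\varepsilon$. \qed

\end{document}
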